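# An Average-Case Optimal One-Variable Pattern Learner without Symmetry Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reischuk and Zeugmann gave a learner for one-variable pattern languages and stated a linear bound on its *expected total learning time* under four assumptions on the distribution of substitutions. Two of these restrict the symmetries of the substituted strings. We obtain the linear bound without them. It suffices that the expected length is finite and that the support avoids an explicit list of degenerate sets. Each round of the new learner takes linear time in the worst case.

The only distributions that the earlier theorem admits and ours excludes have very sparse supports, which we call *ladders*. We show that for some ladders the earlier statement is false, whatever learner is used. We also prove that the set of instances on which our learner succeeds cannot be enlarged.

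Finally, we compute a descriptive one-variable pattern for a sample of size $N$ in worst-case time $O(N(\log\log N)^2)$, improving the bound $O(N^2\log N)$.

## 1. INTRODUCTION

Pattern languages were introduced by Angluin [1]. A one-variable pattern such as $x01x$ describes all strings obtained by replacing $x$ throughout by one nonempty string. In Gold's model [3], a learner reads such strings one at a time, and its hypotheses must converge to the pattern. The *total learning time* counts all operations until convergence. An adversary can make it arbitrarily large, so one studies its expectation when $x$ is replaced by a random string $Z$.

Let us review what is known. A pattern is *descriptive* for a sample if it generates the sample and no pattern with a strictly smaller language does. For samples of size $N$, Angluin [1] computes descriptive one-variable patterns in time $O(N^4\log N)$. Erlebach *et al.* [2] reduced this to $O(N^2\log N)$, the best bound we know of. For a fixed distribution that is uniform on each length, they learn a target of length $n$ in expected total time $O(n^2\log n)$. The learner of Lange and Wiehagen [7], analyzed in [11], handles many variables but needs single-letter substitutions.

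The closest work is that of Reischuk and Zeugmann [10]. Call a nonempty string $v$ a *symmetry* of $u$ if $u=vwv$ for some $w$, and let $sym(u)$ be the number of symmetries of $u$. Theorem 1 of [10] asserts expected total learning time $O(n)$, for a single learner that does not know the distribution, under these assumptions:

1. $E[|Z|]<\infty$.
2. No pattern of length greater than one generates $Z$ almost surely. As in [10], we take this to include that neither the first nor the last letter of $Z$ is constant.
3. $E[|Z|\cdot sym(Z)]<\infty$.
4. With positive probability $Z$ has no symmetry.

We replace Assumptions 3 and 4 by a mild condition on the support of $Z$ and obtain expected total learning time
$$O\!\left(\frac{n\,E[|Z|]}{1-q}\,\log^2\frac{2E[|Z|]}{1-q}\right),$$
where $q<1$ depends only on the distribution (Theorem 2). For example, it is enough that $E[|Z|]$ is finite, the first and last letters are not constant, and the differences between possible lengths have greatest common divisor 1. This covers the symmetric distributions that [10] tested experimentally but could not analyze.

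Every distribution admitted in [10] is covered unless its support is a ladder. A ladder has at most one string of each length, and its letter counts increase in multiples of a fixed $b\ge2$. Some exception is unavoidable. Two different patterns can produce the same random examples under distributions that both satisfy Assumptions 1–4 (Theorem 4).

We use several earlier ideas. Tracking the common prefix and suffix, and deriving tail bounds by restarting the analysis, come from [10]. Angluin [1] restricts the number of occurrences of $x$ by divisibility. Erlebach *et al.* [2] exploit substitutions that are not prefixes of each other, and Lange and Wiehagen [7] compare examples of equal length position by position. Longest common extension queries are applied to one-variable patterns in [6], and weighting the letters is a familiar device for word equations (cf. [9]). The new ingredients are a description of the strings shared by two patterns (Lemma 3) and a bisection that recovers a pattern from its number of variable occurrences (Lemma 5).

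## 2. PRELIMINARIES

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A *pattern* is a nonempty string over $\Sigma\cup\{x\}$. We write $\#\pi$ for the number of occurrences of $x$ in $\pi$, and $\pi(\phi)$ for the result of replacing each of them by $\phi$. Thus $L(\pi)=\{\pi(u)\mid u\in\Sigma^+\}$. Distinct patterns have distinct languages [1]. If $\#\pi\ge1$, then $u\mapsto\pi(u)$ is injective. The $i$-th letter of a string $w$ is $w[i]$, and $\log$ is the binary logarithm.

A pattern is *bare* if it has the form $xc_1x\cdots c_{k-1}x$ with $k\ge1$ and $c_i\in\Sigma^*$. Every nonconstant pattern is uniquely $\pi=\alpha\pi^\circ\omega$ with $\pi^\circ$ bare and $\alpha,\omega\in\Sigma^*$. The strings between consecutive occurrences of $x$ are its *gaps*.

Let $\Psi(u)$ be the vector of letter counts of $u$. If $\Psi(u)\ne\Psi(v)$, let $\Delta(u,v)$ be the greatest common divisor of the entries of $\Psi(u)-\Psi(v)$. Otherwise let it be the Hamming distance of $u$ and $v$. For $u\neq v$ we have $1\le\Delta(u,v)\le\max\{|u|,|v|\}$, and always
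$$\Delta(\pi(u),\pi(v))=\#\pi\cdot\Delta(u,v).\tag{1}$$
For $|u|=|v|$, let $u\wedge v$ arise from $u$ by writing $x$ wherever $u$ and $v$ differ. Then
$$\pi(u)\wedge\pi(v)=\pi(u\wedge v).\tag{2}$$

Let $Z,Z_1,Z_2,\dots$ be independent strings with distribution $\mu$ on $\Sigma^+$, and let $\mathtt{Range}(Z)$ be the support of $\mu$. In round $t$ the learner reads $X_t=\pi(Z_t)$ and outputs a pattern. It knows neither $\pi$ nor $\mu$. Put $n=|\pi|$, so that $n\le E[|X_t|]\le nE[|Z|]$. Reading even one example of a nonconstant pattern in finite expected time requires

***Assumption A.*** $E[|Z|]<\infty$.

We use a unit-cost random access machine whose registers can hold positions in the strings read. Strings of total length $N$ can be *preprocessed* in time $O(N)$ so that the length of the longest common prefix of any two of their suffixes is available in constant time [4, Section 9.1].

## 3. DEGENERATE SETS OF SUBSTITUTIONS

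We first list the supports that may conceal the target.

**Definition 1.** A subset of $\Sigma^+$ is *degenerate* if it is contained in a set of one of the following types.

(a) All strings with a given first letter, or all strings with a given last letter.

(b) A language $L(\phi)$ with $\phi$ bare and $\phi\ne x$.

(c) A *power family* $P(c,b)=\{u\mid uc=t^b\text{ for some }t\text{ with }|t|<|u|\}$, where $c\in\Sigma^*$ and $b\ge2$.

(d) A *ladder* of step $b\ge2$. This is a set in which, for all distinct members $u,v$ with $|u|\le|v|$, the vector $\Psi(v)-\Psi(u)$ is nonzero and its entries are nonnegative multiples of $b$.

Assumption 2 already excludes types (a) and (b). Our second and last requirement is

***Assumption B.*** $\mathtt{Range}(Z)$ is not degenerate.

Let $p$ be the largest probability of a set of type (a). Let $q\ge p$ be the supremum of the probabilities of all degenerate sets.

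In a set of type (b), (c) or (d), all values $\Delta(u,v)$ and all length differences have a common factor greater than one. For (b) it is $\#\phi$, by (1), and for (d) it is $b$. For (c) it is also $b$, by (1) applied to the patterns $xc$ and $x^b$.

Hence Assumption B holds whenever $p<1$ and the values of $\Delta$, or the length differences, have greatest common divisor 1 on the support. One example is $\mu(0^\ell)=\mu(1^\ell)\propto\ell^{-3}$ for $\ell\ge2$. It satisfies Assumptions A and B and violates both 3 and 4.

**Lemma 1.** *Assumption B implies $q<1$.*

*Proof.* We construct a finite nondegenerate $F\subseteq\mathtt{Range}(Z)$. Every degenerate set then misses a member of $F$, so $q\le1-\min_{u\in F}\mu(u)$.

Begin with two distinct strings $u,v$ of the support. Only finitely many sets of types (a)–(c) contain both. Indeed, in (b) we need $|\phi|\le|u|$, and in (c) we need $b\mid\Delta(u,v)$ and $|c|<b|u|$. For each of these sets, add a string of the support outside it.

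The step of a ladder containing $u$ and $v$ divides $\Delta(u,v)$. For each such step, add two strings of the support that violate the ladder condition. ∎

**Lemma 2.** *If Assumptions 2 and 4 hold and $\mathtt{Range}(Z)$ is not a ladder, then Assumption B holds.*

*Proof.* Types (a) and (b) are excluded by Assumption 2, and subsets of ladders are ladders. Each $u\in P(c,b)$ has a period $|t|<|u|$, so some nonempty proper prefix of $u$ is also a suffix. The shortest one is a symmetry, since an overlap of its two occurrences would give a shorter one. Thus Assumption 4 excludes type (c). ∎

## 4. STRINGS COMMON TO TWO PATTERNS

Our learner prefers patterns with many occurrences of $x$. The next lemma shows that a pattern with too many can explain only a degenerate set of substitutions.

**Lemma 3.** *Let $\pi,\tau$ be bare with $\#\pi<\#\tau$. Then $U=\{u\in\Sigma^+\mid\pi(u)\in L(\tau)\}$ is degenerate.*

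*Proof.* Write $\#\pi=ma$ and $\#\tau=mb$ with $a<b$ coprime. Let $c_i$ and $d_i$ be the gaps of $\pi$ and $\tau$. If $\pi(u)=\tau(v)$ and $\pi(u')=\tau(v')$, then
$$a\,(\Psi(u')-\Psi(u))=b\,(\Psi(v')-\Psi(v)),$$
so $b$ divides $\Psi(u')-\Psi(u)$. Suppose that $U$ is not a ladder. Then we can choose $u\ne u'$ such that this vector is zero or has entries of both signs.

In either case there are positive integer weights on the letters that give $u$ and $u'$ equal total weight. Let $h$ be the morphism that fixes $x$ and repeats each letter as often as its weight says. It is injective, and $|h(u)|=|h(u')|$. Therefore $|h(v)|=|h(v')|$ as well.

Put $\phi=h(u)\wedge h(u')$ and $\chi=h(v)\wedge h(v')$. By (2),
$$\sigma:=h(\pi)(\phi)=h(\tau)(\chi).$$
Counting occurrences of $x$ gives $\#\phi=be$ and $\#\chi=ae$ for an integer $e\ge1$. Since $\pi$ and $\tau$ are bare, the patterns $\phi,\chi,\sigma$ have the same constant prefix $\alpha$ and the same constant suffix $\omega$.

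For $1\le i<mab$, let $r_i$ be gap number $ie$ of $\sigma$. The two decompositions of $\sigma$ show:

(i) $r_{ib}=\omega h(c_i)\alpha$, and for $b\nmid i$ the string $r_i$ depends only on $i\bmod b$.

(ii) $r_{ia}=\omega h(d_i)\alpha$, and for $a\nmid i$ the string $r_i$ depends only on $i\bmod a$.

The map $c\mapsto\omega h(c)\alpha$ is injective. So equalities among the $r_i$ carry over to the gaps of $\pi$ and $\tau$.

*Case $a=1$.* Then $d_{ib}=c_i$, and the other gaps $d_i$ depend only on $i\bmod b$. Thus $\tau=\pi(\eta)$ for $\eta=xd_1x\cdots d_{b-1}x$. Hence $U=L(\eta)$, which is of type (b).

*Case $a\ge2$.* By the Chinese remainder theorem, every pair of nonzero residues modulo $a$ and modulo $b$ is realized by an index below $ab$. By (i) and (ii), all $r_i$ with $ab\nmid i$ are therefore equal. One of them is $r_b$. Putting $c=c_1$, we obtain
$$c_i=c\ \text{ if }a\nmid i,\qquad d_i=c\ \text{ if }b\nmid i,\qquad c_{ia}=d_{ib}\ \text{ for }1\le i<m.$$
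Let $\eta$ be the bare pattern with gaps $c_a,c_{2a},\dots,c_{(m-1)a}$. Then
$$\pi=\eta\big((xc)^{a-1}x\big),\qquad\tau=\eta\big((xc)^{b-1}x\big).$$
So every solution of $\pi(u)=\tau(v)$ satisfies $(uc)^a=(vc)^b$. Strings with a common power are powers of a common string [8, Section 1.3]. As $a$ and $b$ are coprime, $uc=t^b$ and $vc=t^a$ for some $t$. Finally, $|u|=|v|+(b-a)|t|>|t|$. Hence $U\subseteq P(c,b)$. ∎

For a nonconstant pattern $\pi$ define
$$\rho=\rho(\pi,\mu)=\sup\big\{\Pr[\pi^\circ(Z)\in L(\tau)]\ \big|\ \tau\text{ bare},\ \#\tau>\#\pi\big\}.$$
Lemma 3 gives a bound that does not depend on the target:
$$\rho(\pi,\mu)\le q.\tag{3}$$

## 5. BASIC SUBROUTINES: MATCHING AND BISECTION

In this section, all strings and gaps are given by their positions in preprocessed strings.

**Lemma 4.** *For bare $\tau$, one can decide $w\in L(\tau)$ in time $O(\#\tau)$.*

*Proof.* The length of $w$ determines the length of the substitution, which must be a prefix of $w$. Each gap and each copy of this prefix is checked by one query. ∎

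**Lemma 5.** *Let $y,z$ be nonempty strings with different first letters, and let $1\le k\le|y|$. At most one bare pattern $\tau$ with $\#\tau=k$ generates both. A search with at most $1+\log(|y|/k)$ probes, each taking time $O(k)$, finds $\tau$ or shows that there is none.*

*Proof.* We may assume that $d=(|z|-|y|)/k$ is an integer, since otherwise no pattern exists. Let $s_j(i)$ be the least $i'\ge i$ for which $y[i'+1]$ and $z[i'+1+jd]$ differ or are not both defined. The function $s_j$ is nondecreasing, and one query evaluates it. Define
$$e_1(\ell)=\ell,\qquad e_{j+1}(\ell)=s_j(e_j(\ell))+\ell.$$
By induction, every $e_j$ is strictly increasing in $\ell$.

Suppose that $\tau$ has gaps $c_j$ and that $y=\tau(u)$, $z=\tau(v)$. Put $\ell=|u|$. Then $|v|=\ell+d$ and $u[1]\ne v[1]$. We claim that the $j$-th substituted copy of $u$ ends at position $e_j(\ell)$ of $y$.

This is clear for $j=1$. If it holds for some $j<k$, then the $j$-th copy of $v$ ends at position $e_j(\ell)+jd$ of $z$. Both strings continue with $c_j$ and then with different letters. So $s_j(e_j(\ell))=e_j(\ell)+|c_j|$, which proves the claim for $j+1$.

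In particular, $e_k(\ell)=|y|$. This equation has at most one solution, and the solution determines all gaps. We search for it by bisection on $1\le\ell\le|y|/k$, where a *probe* is one evaluation of $e_k$. The resulting pattern is checked against $y$ and $z$ by Lemma 4. ∎

For $k>|y|$ the search reports at once that there is no pattern.

## 6. LEARNING WITHOUT SYMMETRY ASSUMPTIONS

We now present the learner, prove its correctness, and bound its total learning time.

### 6.1. *The Algorithm*

The learner remembers the first example $y$, the preceding example, and one further example $z$. The numbers $f$ and $g$ are the lengths of the common prefix and suffix found so far. We denote this prefix and suffix by PRE and SUF, and write $y^\circ,z^\circ$ for $y,z$ with both removed.

By (1), $\#\pi$ divides a number $D$ that can be computed from the examples. The divisors of $D$ are examined from above, one interval $(K/2,K]$ at a time. The set $C$ holds the divisors in the current interval that have not been refuted.

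In round 1, set $y:=X_1$, $\psi:=y$, $f:=g:=\infty$ and $D:=0$, and output $\psi$. Round $t\ge2$ proceeds as follows.

1. Set $D:=\gcd(D,\Delta(y,X_t),\Delta(X_{t-1},X_t))$. If $X_t=y$, go to Step 6.
2. Let $f'$ and $g'$ be the lengths of the longest common prefix and suffix of $y$ and $X_t$.
   - If $f'<f$, set $f:=f'$ and $z:=X_t$.
   - If $g'<g$, set $g:=g'$.
   - If $f$ or $g$ has changed, set $K:=2|y|$ and $C:=\emptyset$.
   - If $f+g\ge\min\{|y|,|z|\}$, go to Step 6.
3. Remove from $C$ all numbers that do not divide $D$. While $C=\emptyset$ and $K\ge2$, halve $K$ and let $C$ be the set of divisors of $D$ in $(K/2,K]$. For each new $j\in C$, start the search of Lemma 5 for $y^\circ,z^\circ,j$.
4. Advance each unfinished search for a $j\in C$ by $\lceil|y|/D\rceil$ probes. If it ends with a pattern, call this pattern $\tau_j$. If it ends without one, remove $j$.
5. Remove each $j\in C$ for which $\tau_j$ has been found and $X_t\notin L(\mathrm{PRE}\,\tau_j\,\mathrm{SUF})$. If $C\ne\emptyset$ and $\tau_{\max C}$ has been found, set $\psi:=\mathrm{PRE}\,\tau_{\max C}\,\mathrm{SUF}$.
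6. Output $\psi$.

A round is *active* if $X_t\ne y$.

### 6.2. *Proof of Correctness*

A constant target is learned in round 1. From now on let $\pi=\alpha\pi^\circ\omega$ and $k=\#\pi\ge1$.

We always have $f\ge|\alpha|$, with equality as soon as some $Z_t$ begins differently from $Z_1$. The same holds for $g$, $\omega$ and last letters. The *final phase* begins when both equalities hold. In this phase $y^\circ$ and $z^\circ$ no longer change. They belong to $L(\pi^\circ)$ and have different first letters.

**Lemma 6.** *Throughout the final phase, $k\le K/2$ or $k\in C$. If a round of this phase ends with $\max C=k$ and the search for $k$ finished, then the output is $\pi$ from that round on.*

*Proof.* At the start of the phase, $k\le|y|=K/2$. By (1), $k$ divides $D$. So $k$ enters $C$ when its interval is reached, and Step 3 never removes it. Its search returns $\pi^\circ$ by Lemma 5, so Steps 4 and 5 never remove it either. Once $k\in C$, the value of $K$ stays fixed and $C$ can only shrink. Both claims follow. ∎

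Let $T$ be the first round with the property in Lemma 6. It is a stopping time, and we show next that its expectation is finite.

### 6.3. *Complexity Analysis*

Each divisor of $D$ above $K/2$ equals $D/d$ for a positive integer $d<2D/K$. Therefore, after Step 3,
$$|C|<2D/K\qquad\text{and}\qquad\sum_{j\in C}j<2D.\tag{4}$$

**Lemma 7.** *Round $t$ takes time $O(|X_1|+|X_{t-1}|+|X_t|)$ in the worst case.*

*Proof.* This is clear for Steps 1 and 2. In an active round we preprocess $y$ and $X_t$, and keep the result if $X_t$ becomes $z$.

Step 3 scans each integer up to $|y|$ at most twice. By (4) and Lemmas 4 and 5, Steps 4 and 5 take time $O(\lceil|y|/D\rceil D)=O(|y|+D)$. In an active round, $D\le\Delta(y,X_t)\le\max\{|y|,|X_t|\}$. Finally, every hypothesis generates $y$ and so has length at most $|y|$. ∎

Put $B=2E[|Z|]/(1-p)$ and $\lambda=\log B\ge1$.

**Lemma 8.** *Suppose that Assumption A holds and $p,\rho<1$. There is an integer*
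$$H=O\!\left(\lambda^2\Big(\frac1{1-p}+\frac1{1-\rho}\Big)\right)$$
*such that, given any initial examples $X_1,\dots,X_s$ with $s\ge1$, the expected number of further rounds until $T$ is at most $H$.*

*Proof.* Each new substitution differs from $Z_1$ in its first letter with probability at least $1-p$, and likewise in its last letter. So each round is active with probability at least $1-p$. Moreover, the final phase begins after at most $2/(1-p)$ expected rounds.

By Markov's inequality, $\Pr[|Z|>B]\le(1-p)/2$. No single string has probability above $p$. Hence two consecutive new substitutions are distinct and both of length at most $B$ with probability at least $(1-p)/4$. From then on $D\le Bk$, by (1). Thus after $O(1/(1-p))$ expected rounds we are in the final phase with $D\le Bk$.

Consider any later active round. By Lemma 6, after Step 3 the set $C$ is nonempty and $K\ge k$. Since $C$ consists of divisors of $D$, we have $k\le K<2Bk$. So $K$ takes at most $\lambda+2$ further values. We bound the expected number of rounds spent on one of them.

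First the searches have to finish. Let $r=|y|/(Bk)$. Every $j\in C$ exceeds $k/2$, so its search needs at most
$$2+\log(|y|/k)\le2+\lambda+r$$
probes. An active round supplies at least $\max\{1,r\}$ probes. All searches therefore finish within $\lambda+4$ active rounds, which takes $O(\lambda/(1-p))$ rounds in expectation.

By (4), fewer than $2B$ numbers $j>k$ remain in $C$. Their patterns are determined by past examples. For each of them, a new example lies outside $L(\alpha\tau_j\omega)$ with probability at least $1-\rho$. Such an example differs from $y$, so its round is active and removes $j$. The probability that some $j>k$ survives $i$ more rounds is thus at most $\min\{1,2B\rho^i\}$. Summing over $i$ gives $O(\lambda/(1-\rho))$ expected rounds.

If $C$ is now empty, the next active round lowers $K$. Otherwise Lemma 6 gives $\max C=k$, and $T$ has been reached. Adding these bounds over the values of $K$ proves the lemma. ∎

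**Theorem 1.** *Let $\pi$ be nonconstant, and suppose that $E[|Z|]<\infty$, $p<1$ and $\rho(\pi,\mu)<1$. Then the learner converges to $\pi$ almost surely, with expected total learning time $O(nE[|Z|]H)$. For every $i\in\mathbb N$,*
$$\Pr[T>1+2iH]\le2^{-i}.$$

*Proof.* By Lemmas 6 and 7, the total learning time is
$$O\Big(T|X_1|+\sum_{t\le T}|X_t|\Big).$$
Lemma 8 gives $E[T\mid X_1]\le1+H$, so $E[T|X_1|]\le(1+H)E[|X_1|]$. The event $T\ge t$ is independent of $X_t$, so the sum has expectation $E[T]\,E[|X_1|]$. This proves the time bound.

By Lemma 8 and Markov's inequality, each block of $2H$ rounds reaches $T$ with conditional probability at least $1/2$. This proves the tail bound. ∎

Together with Lemma 1 and (3), this yields our main result.

**Theorem 2.** *For every distribution satisfying Assumptions A and B, the learner identifies every one-variable pattern of length $n$. The expected number of rounds is $O(\lambda^2/(1-q))$, and the expected total learning time is*
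$$O\!\left(n\cdot\frac{E[|Z|]\,\lambda^2}{1-q}\right),\qquad\lambda=\log\frac{2E[|Z|]}{1-p}.$$
*The implied constants depend only on $\Sigma$. In particular, the time is $O(n)$ for each such distribution.*

The order in $n$ is optimal, since reading one example takes at least $n$ steps.

### 6.4. *Stochastic Finite Learning*

As in [10], prior bounds on the distribution allow the learner to stop.

**Theorem 3.** *Fix $M<\infty$ and $q^*<1$. Given $\delta\in(0,1/2]$, a learner can stop after $O(\log(1/\delta))$ examples and output the exact target with probability at least $1-\delta$, for all distributions with $E[|Z|]\le M$ and $q\le q^*$. Its expected time is $O(n\log(1/\delta))$.*

*Proof.* Compute a bound on $H$ from $M$ and $q^*$. Run $1+2H\lceil\log(1/\delta)\rceil$ rounds, and apply Theorem 1 and Lemma 7. ∎

## 7. LIMITS OF LEARNABILITY

By Lemma 2, Theorem 2 covers all distributions admitted in [10] except ladders. We now show that no learner can cover all the remaining ones.

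**Theorem 4.** *There are patterns $\pi\ne\tau$ and distributions $\mu,\mu'$, both satisfying Assumptions 1–4, such that $(\pi,\mu)$ and $(\tau,\mu')$ give the same distribution of examples. Hence Theorem 1 of [10] does not hold as stated.*

*Proof.* Use the abbreviations $a=01$, $b=11$, $c=00$, and put
$$s=bac,\qquad\beta=s\,a^8\,b\,a^2\,s\,a^2\,c.$$
Define
$$\begin{aligned}
\pi&=x\cdot a\,\beta\,a^3b\cdot x\cdot c\,a^3s\,a\cdot x,\\
\tau&=xsx\cdot a\,x\,a^3b\cdot xsx\cdot c\,a^3s\,a\cdot xsx.
\end{aligned}$$
Clearly $\pi(\beta s\beta)=\tau(\beta)$. Writing out both sides also gives
$$\pi(a)=a^2\,\beta\,a^3s\,a^3s\,a^2=\tau(a^2).$$
Let $\mu$ be uniform on $\{a,\beta s\beta\}$ and $\mu'$ uniform on $\{a^2,\beta\}$. The two example distributions coincide. Assumptions 1 and 3 hold because the supports are finite.

For Assumption 4, note that $a=01$ has no symmetry. The string $\beta$ begins with $110$ and ends with $00$, so any symmetry of it begins with $110$. This substring occurs only at the three blocks $b$. The suffixes starting at the second and third of them begin with $baa$ and $bacaac$, whereas $\beta$ begins with $bacaaa$. So $\beta$ has no symmetry either.

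In each support, the two strings differ in their first letters and in their last letters. A pattern generating both is therefore bare. One of the two strings has no symmetry, so that pattern is $x$. This proves Assumption 2. ∎

Call $(\pi,\mu)$ an *instance* if $\pi$ is nonconstant, $E[|Z|]<\infty$ and $p<1$. Among instances, the condition $\rho<1$ of Theorem 1 cannot be relaxed.

**Theorem 5.**

(1) *Every instance has the same example distribution as exactly one instance with $\rho<1$. So a learner that succeeds almost surely on all instances with $\rho<1$ succeeds on no other instance.*

(2) *If $\mathtt{Range}(Z)$ lies in a set of type (b) or (c), then $\rho(\pi,\mu)=1$ for some $\pi$.*

*Proof.* (1) Let $\pi=\alpha\pi^\circ\omega$. Among the bare patterns generating all values of $\pi^\circ(Z)$, choose $\tau$ with $\#\tau$ maximal. Define $Z'$ by $\tau(Z')=\pi^\circ(Z)$, and let $\mu'$ be its distribution. Then $Z'$ has finite expected length and the same first and last letters as $Z$. So $(\alpha\tau\omega,\mu')$ is an instance with the same examples.

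Every bare pattern with more occurrences of $x$ than $\tau$ misses some value of $\tau(Z')$. Fix one value $w$. All but finitely many patterns miss $w$, so $\rho(\alpha\tau\omega,\mu')<1$.

By Theorem 1, our learner converges almost surely to the pattern of any instance with $\rho<1$. This pattern is therefore determined by the example distribution, and it determines the distribution of substitutions.

(2) For type (b), take $\pi=x$ and compare it with $\phi$. For $P(c,b)$, take $\pi=(xc)^{b-2}x$ and $\tau=(xc)^{b-1}x$. If $uc=t^b$ with $|t|<|u|$, then $u=tv$ with $v$ nonempty and $vc=t^{b-1}$. Hence $\pi(u)c=t^{b(b-1)}=\tau(v)c$, and $\pi(u)\in L(\tau)$. ∎

Suppose, then, that $E[|Z|]<\infty$, $p<1$ and the support is not a ladder. Our learner identifies every target if and only if Assumption B holds.

## 8. DESCRIPTIVE PATTERNS

The bisection also gives a worst-case result for arbitrary samples.

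**Theorem 6.** *A descriptive one-variable pattern for a nonempty set $S\subseteq\Sigma^+$ of total length $N$ can be computed in time $O(N(\log\log N)^2)$.*

*Proof.* A single string describes itself, so let $r=|S|\ge2$. Suppose that $L(\tau)\subseteq L(\pi)$ for nonconstant patterns. Write $\tau(0)=\pi(u)$ and $\tau(1)=\pi(v)$. By (2), $\tau=\pi(u\wedge v)$. Thus a proper inclusion means that $\tau=\pi(\phi)$ for a nonconstant $\phi\ne x$, and then $|\tau|>|\pi|$.

Let $\alpha$ and $\omega$ be the longest common prefix and suffix of $S$, and let $m$ be the least length in $S$. If $|\alpha|+|\omega|\ge m$, shorten them to total length $m-1$. Then $\alpha x\omega$ generates $S$ and no longer pattern does, so it is descriptive.

Otherwise remove $\alpha$ and $\omega$ from all strings. The resulting set $S^\circ$ has no common first letter and no common last letter, so every pattern generating it is bare. Choose such a pattern $\tau$ with $\#\tau$ maximal. If $\tau(\phi)$ also generates $S^\circ$, then $\phi$ is bare and $\#\phi=1$, that is, $\phi=x$. Hence $\alpha\tau\omega$ is descriptive.

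It remains to find $\tau$. Preprocess $S^\circ$, and let $y,y'$ be its two shortest strings, with $|y|\le|y'|=\ell$. Choose $z\in S^\circ$ with $z[1]\ne y[1]$. By (1), $\#\tau$ divides $D=\Delta(y,y')\le\ell$. Also, $r\ell\le2N$.

For each divisor $k=D/d$ with $k\le|y|$, run the search of Lemma 5 on $y,z$ and test its result on all of $S^\circ$. This costs $O(k\log(4\ell/k)+kr)$. The function $k\log(4\ell/k)$ increases for $k\le\ell$, and $k\le\ell/d$. So the total cost is
$$O\Big(N\sum_{d\mid D}\frac{\log(4d)}d\Big).$$

We have $\sum_{d\mid D}1/d=O(\log\log N)$ [5, Theorem 323]. Writing $\log d$ as a sum over the prime powers dividing $d$ gives
$$\sum_{d\mid D}\frac{\log d}d\ \le\ \Big(\sum_{d\mid D}\frac1d\Big)\sum_{s\mid D,\ s\text{ prime}}\frac{\log s}{s-1}.$$
In the last sum, primes up to $\log N$ contribute $O(\log\log N)$, by Mertens' estimate $\sum_{s\le Y}(\ln s)/s=\ln Y+O(1)$ over primes $s$ [5, Theorem 425]. There are at most $\log N$ larger prime divisors, and each contributes $O(\log\log N/\log N)$. The bound follows. ∎

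## 9. CONCLUSIONS

One-variable patterns can be learned in linear expected total time even if every substitution is symmetric and only the first moment of the length is finite. The learner stores three examples and works in linear time in every round. Its explicit bound contains the factor $\lambda^2$ where that of [10] contains $1+E[sym(Z)]$. Neither factor is always the smaller one.

For ladders, Theorem 1 applies to each target with $\rho<1$. If the ladder is finite, such targets satisfy $\rho\le1-\min_{u\in\mathtt{Range}(Z)}\mu(u)$, so the time is again $O(n)$. We do not know whether a bound independent of the target also holds for infinite ladders. One approach would be an analogue, for equations $\pi(u)=\tau(v)$, of the theorem of Nowotka and Saarela [9] that a one-variable word equation with finitely many solutions has at most three. It also remains open whether descriptive one-variable patterns can be computed in linear time.
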